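# On the rate of convergence of cyclic block minimization with any number of blocks for non-smooth non-strongly convex optimization in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact cyclic minimization over $m\ge2$ blocks is analyzed for convex problems in Banach spaces whose objective is the sum of a differentiable part and a block-separable, non-smooth part. The linear rate proved by Both for two blocks under quasi-strong convexity is extended to every $m$. We also obtain a linear rate under quadratic functional growth, and a sublinear rate when the iterates stay at bounded distance from the solutions. Smoothness enters only through block-wise Lipschitz constants, one of which may be infinite. If these constants are finite and valid on the whole space, we determine, for each fixed $m$, the worst-case linear rate exactly to first order as the convexity or growth modulus tends to zero. In particular, for a $\sigma$-strongly convex smooth part on a product of Hilbert spaces with common block Lipschitz constant $L$, the worst-case rate per cycle is $1-m^2\lfloor m^2/4\rfloor^{-2}\sigma/L+o(\sigma)$.

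**Keywords** Convex optimization · Block coordinate descent · Alternating minimization · Linear convergence · Worst-case analysis · Banach spaces

## 1 Introduction

Cyclic *block coordinate descent* (BCD), or the non-linear block Gauss–Seidel method, minimizes a function of $m$ blocks of variables over one block after another. It is the natural method when solvers for the single blocks are available, as for coupled partial differential equations. Throughout this paper, the block problems are solved exactly.

For general $m$, linear convergence is known for smooth strongly convex problems in Banach spaces [13], for feasible descent methods under error bounds or quadratic growth [9, 10], and for strongly convex composite problems in Euclidean spaces [8]. Sublinear rates are given in [6]. These results require smoothness in all blocks. For a randomized variant, Diakonikolas and Orecchia [5] removed the dependence on the least smooth block. Sharper results exist for a quadratic smooth part. Park [11] characterizes the contraction factor by a variational identity. For quadratics with $m$ scalar blocks, diagonal entries $L$ and smallest eigenvalue $\sigma$, Sun and Ye [12] prove the rate $1-\sigma/(m^2L)$ and give examples with rate at least $(1-2\pi^2\sigma/(m^2L))^2$. For general block-wise smooth functions, Kamri et al. [7] compute worst-case bounds from interpolation conditions which they show to be necessary but not sufficient.

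For $m=2$, the method is called *alternating minimization*, and one smooth block suffices [2, 3]. The closest work to ours is that of Both [4]. For composite quasi-strongly convex problems in Banach spaces, he proves the rate
$$\Big(1-\frac{\sigma\beta_1}{L_1}\Big)\Big(1-\frac{\sigma\beta_2}{L_2}\Big),$$
where $L_i$ are block Lipschitz constants and $\beta_i$ compare the norms involved. He also treats quadratic functional growth, without a feasible descent property, and plain convexity. His proofs use that at every iterate all blocks but one are optimal, which fails for $m\ge3$.

The aim of this work is to remove the restriction to two blocks and to identify the optimal constants. Under the $m$-block version of Both's hypotheses (Sect. 2), we prove a linear rate for quasi-strongly convex problems that reduces to his for $m=2$, and a second rate for Lipschitz constants valid on the whole space (Sect. 3). Quadratic functional growth and plain convexity follow in Sects. 4 and 5. In Sect. 6 we show that, for finite constants, the second rate is optimal to first order in the modulus, for every fixed $m$. We also find the first-order worst-case rate for strongly convex problems. In Hilbert spaces, with $L_i=L$ and even $m$, it is $1-16\sigma/(m^2L)+o(\sigma)$. The bounds in [12] leave the corresponding constant between $1$ and $4\pi^2$, and the upper bound there covers only quadratics. Section 7 discusses what remains open.

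Two ingredients have earlier sources. Controlling increments of the gradient by the decrease of the objective is an idea used in [6], and a block-wise form of the underlying inequality is [7, Lemma 2.2]. Our examples rest on a modification of the convex interpolation formulas in [1, 14].

## 2 Cyclic minimization for multi-block structured model problem

Let $m\ge2$ and $\mathcal B:=\mathcal B_1\times\dots\times\mathcal B_m$. The model problem is
$$\min\Big\{H(x)\equiv f(x)+\sum_{i=1}^m g_i(x_i)\ \Big|\ x\in\mathcal B\Big\},\tag{1}$$
with the following properties:

- (P1) Each $(\mathcal B_i,\|\cdot\|_i)$ is a Banach space, regarded as a subspace of $\mathcal B$, with dual norm $\|\cdot\|_{i,*}$.
- (P2) Each $g_i:\mathcal B_i\to\mathbb R\cup\{\infty\}$ is proper and convex. Set $\mathcal D:=\prod_i\operatorname{dom}g_i$.
- (P3) $f:\mathcal B\to\mathbb R$ is convex, and Fréchet differentiable at every point of $\mathcal D$. Set $D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$.
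- (P4) The solution set $X$ of (1) is non-empty. The optimal value is $H^*$.
- (P5) From every point of $\mathcal D$, the minimum of $H$ over any single block is attained.

For $t\in\mathbb Z$, let $[t]\in\{1,\dots,m\}$ be congruent to $t$ modulo $m$. The index $t$ counts block updates, and $k$ counts cycles.

---
**Algorithm 1** Cyclic block minimization for (1)

**Initialization:** Take $x^0\in\mathcal D$ that is optimal with respect to block $m$.

**General step:** For $t=1,2,\dots$, obtain $x^t$ from $x^{t-1}$ by replacing block $[t]$ with any minimizer of $H$ over this block.

**Abbreviation:** $e_t:=H(x^t)-H^*$, $\ \delta_t:=(e_{t-1}-e_t)^{1/2}$, $\ H^k:=H(x^{km})$.

---

The initialization costs one block update. For all $t\ge0$ and $i=[t]$, optimality gives
$$g_i(y_i)-g_i(x^t_i)+\langle\nabla_if(x^t),y_i-x_i^t\rangle\ge0\quad\text{for all }y_i\in\mathcal B_i.\tag{2}$$
The first two assumptions below are those of [4], written for $m$ blocks.

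- (A1) $\mathcal B$ carries a norm $\|\cdot\|$ such that $\|x\|^2\ge\beta_i\|x_i\|_i^2$ for all $x$ and $i$, with $\beta_i\ge0$.
- (A2) There are $L_i\in(0,\infty]$ such that, if $L_i<\infty$, then $\|\nabla_if(x+h)-\nabla_if(x)\|_{i,*}\le L_i\|h\|_i$ for $h\in\mathcal B_i$ and $x,x+h\in\mathcal D$. Consequently, for such $x$ and $h$,
$$D_f(x+h,x)\le\tfrac{L_i}2\|h\|_i^2.\tag{3}$$
- (A2′) $f$ is differentiable on $\mathcal B$, and (A2) holds with $\mathcal B$ in place of $\mathcal D$.

Assumption (A2′) is the customary block-wise smoothness. It coincides with (A2) if all $g_i$ are finite-valued.

Define the weights $w_i:=(L_i/\beta_i)^{1/2}\in(0,\infty]$, and put $w_j:=w_{[j]}$ for $j\in\mathbb Z$. *We assume throughout that at most one of $w_1,\dots,w_m$ is infinite.* An index $t$ is *regular* if $w_i<\infty$ for all $i\ne[t]$. For a non-negative sequence $\theta$, write $\theta(a,b]:=\sum_{a<s\le b}\theta_s$. For regular $t$, let
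$$W_t^+(\theta):=\sum_{j=t+1}^{t+m-1}w_j\,\theta(t,j],\qquad W_t(\theta):=\sum_{j=t+1}^{t+m-1}w_j\min\{\theta(t,j],\,\theta(j-m,t]\}.\tag{4}$$
If step $s$ is given the length $\theta_s$, then $W_t^+$ is the weighted sum of the distances from $t$ to the next update of each block. In $W_t$, the nearest update is used instead. Both functions are concave, non-decreasing and positively homogeneous.

We identify $\mathbb R^m$ with the $m$-periodic sequences, write $|\cdot|$ for the Euclidean norm, and define
$$\Gamma=\Gamma(w):=\min\{|\theta|^2\mid\theta\in[0,\infty)^m,\ W_t(\theta)\ge1\text{ for all regular }t\}.\tag{5}$$
Let $\Gamma^+$ be defined in the same way with $W_t^+$. These are convex programs in $m$ variables, and $0<\Gamma^+\le\Gamma<\infty$.

For $m=2$, one has $\Gamma^+=\beta_1/L_1+\beta_2/L_2$ and $\Gamma=2\max_i\beta_i/L_i$. If all weights equal $(L/\beta)^{1/2}$, averaging over cyclic shifts shows that a constant $\theta$ is optimal. Hence
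$$\Gamma^+=\frac{m}{\binom m2^2}\,\frac\beta L,\qquad\Gamma=\frac{m}{\lfloor m^2/4\rfloor^2}\,\frac\beta L.\tag{6}$$

**Remark 1** (*Two infinite weights*) No uniform rate exists if two weights may be infinite. Indeed, $f(x)=\frac12|x|^2+\frac b2(x_1-x_2)^2$ on $\mathbb R^m$ is $1$-strongly convex, with $L_i=1$ for $i\ge3$. Its rate $(b/(1+b))^4$ tends to $1$ as $b\to\infty$.

## 3 Linear convergence in the quasi-strongly convex case

We begin with the following relaxation of strong convexity, cf. [4, 10].

- (A3a) There is $\sigma\in(0,\min_iw_i^2]$ such that every $x\in\mathcal D$ has a nearest point $\bar x\in X$ with $D_f(\bar x,x)\ge\frac\sigma2\|x-\bar x\|^2$.

The bound $\sigma\beta_i/L_i\le1$ is also used in [4], and it can always be arranged by enlarging $L_i$. Define
$$\rho(\sigma):=\max\Big\{\prod_{i=1}^m(1-\theta_i^2)\ \Big|\ \theta\in[0,1]^m,\ W_t^+(\theta)\ge\sqrt\sigma\text{ for all regular }t\Big\}\le\exp(-\Gamma^+\sigma).$$

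**Theorem 1** (Linear convergence under quasi-strong convexity) *Under (P1)–(P5), (A1), (A2) and (A3a), every run of Algorithm 1 satisfies*
$$e_{t+km+m-2}\le\rho(\sigma)^k\,e_t\qquad\text{for all }t,k\ge0.\tag{7}$$
*If $w_1,\dots,w_{m-1}$ are finite, then also*
$$H^{k+1}-H^*\le\Big(1-\frac{\sigma}{\sum_{s=1}^{m-1}(w_s+\dots+w_{m-1})^2}\Big)(H^k-H^*)\qquad\text{for all }k\ge0.\tag{8}$$

For $m=2$, we have $W_t^+(\theta)=w_{t+1}\theta_{t+1}$. Thus $\rho(\sigma)=(1-\sigma\beta_1/L_1)(1-\sigma\beta_2/L_2)$, and (7) is [4, Theorem 1]. For equal weights and any $m$, a constant $\theta$ is again optimal, so that
$$\rho(\sigma)=\Big(1-\binom m2^{-2}\frac{\sigma\beta}{L}\Big)^m.$$

**Theorem 2** (Linear convergence under smoothness on the whole space) *If in addition (A2′) holds, then*
$$H^{k+2}-H^*\le(1+2\Gamma\sigma)^{-k/2}(H^0-H^*)\qquad\text{for all }k\ge0.$$

The proofs rely on two lemmas. The first bounds the error at one iterate by the decrease in the neighboring steps. The second replaces an arbitrary sequence of decreases by a periodic one.

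**Lemma 1** *Assume (P1)–(P5) and (A2). Let $t\ge0$, $y\in\mathcal D$ and $r\ge0$. Let (4) be formed with any positive weights such that, for all $i\ne[t]$, $L_i$ and $w_i$ are finite and $\sqrt{L_i}\,\|y_i-x_i^t\|_i\le w_ir$. Let $V=W_t^+(\delta)$. If (A2′) holds and $t\ge m-1$, then $V=W_t(\delta)$ is allowed as well. For every $\lambda>0$ with $\lambda V\le\min_iw_i^2$,*
$$H(x^t)-H(y)+D_f(y,x^t)\le V\Big(\frac1\lambda+\frac{\lambda r^2}2\Big).\tag{9}$$

Under (A1) and for regular $t$, the weights of Sect. 2 qualify with $r=\|y-x^t\|$.

**Proof** Put $h_i:=y_i-x_i^t$ and
$$\chi_i(s):=g_i(x_i^t)-g_i(y_i)-\langle\nabla_if(x^s),h_i\rangle.$$
The left side of (9) equals $\sum_i\chi_i(t)$, and $\chi_{[t]}(t)\le0$ by (2). Write $\delta_s^2=F_s+G_s$ with $F_s:=D_f(x^{s-1},x^s)\ge0$. By (2), with $i=[s]$,
$$G_s=g_i(x_i^{s-1})-g_i(x_i^s)+\langle\nabla_if(x^s),x_i^{s-1}-x_i^s\rangle\ge0.$$

Now fix $j$ with $t<j<t+m$, and let $i=[j]$. For $t<s\le j$ we have $x_i^{s-1}=x_i^t$, so $x^{s-1}+\gamma_sh_i\in\mathcal D$ for every $\gamma_s\in(0,1]$. Convexity at $x^s$ and (3) at $x^{s-1}$ give
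$$-F_s+\gamma_s\langle\nabla_if(x^s),h_i\rangle\le f(x^{s-1}+\gamma_sh_i)-f(x^{s-1})\le\gamma_s\langle\nabla_if(x^{s-1}),h_i\rangle+\tfrac12\gamma_s^2w_i^2r^2.$$
Therefore
$$\chi_i(s-1)-\chi_i(s)\le F_s/\gamma_s+\tfrac12\gamma_sw_i^2r^2.\tag{10}$$
Moreover, (2) at step $j$ yields $\chi_i(j)\le G_j\le G_j/\gamma_j$. Summing, we obtain, with $I=(t,j]$,
$$\chi_i(t)\le\sum_{s\in I}\big(\delta_s^2/\gamma_s+\tfrac12\gamma_sw_i^2r^2\big).\tag{11}$$

Under (A2′), the same argument applies to $-h_i$ and every $s\ge1$. Hence the right side of (10) also bounds $\chi_i(s)-\chi_i(s-1)$. If $t\ge m-1$, then $j-m\ge0$ and $x_i^{j-m}=x_i^t$, so $\chi_i(j-m)\le0$ by (2). In this case (11) also holds with $I=(j-m,t]$.

For each $j$, take the interval $I$ that occurs in $V$, and choose $\gamma_s=\lambda\delta_s/w_i$. This is admissible because $\gamma_s\le\lambda V/w_i^2\le1$; if $\delta_s=0$, let $\gamma_s\downarrow0$. Then (11) becomes $\chi_i(t)\le(1/\lambda+\lambda r^2/2)\,w_i\sum_{s\in I}\delta_s$. Summing over $j$ proves (9). $\square$

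**Lemma 2** *Let $k\ge1$, $n\ge km$, $b\in(0,\infty]$ and $\theta_1,\dots,\theta_n\in[0,b)$. There is $\bar\theta\in[0,b)^m$ such that*
$$k\sum_{i=1}^m\phi(\bar\theta_i)\le\sum_{s=1}^n\phi(\theta_s),\qquad W_t(\bar\theta)\ge\frac1k\sum_{l=0}^{k-1}W_{t+lm}(\theta).$$
*Here $\phi:[0,b)\to[0,\infty)$ is any convex function, and $t$ is any regular index for which the right side involves only $\theta_1,\dots,\theta_n$. The same holds with $W^+$ in place of $W$.*

**Proof** Let $\hat\theta_s$ be the largest $\theta_{s'}$ with $1\le s'\le n$ and $s'\equiv s\pmod{km}$. Then $\hat\theta$ is $km$-periodic, dominates $\theta$, and satisfies $\sum_{s=1}^{km}\phi(\hat\theta_s)\le\sum_{s=1}^n\phi(\theta_s)$. Set $\bar\theta_s:=\frac1k\sum_{l=0}^{k-1}\hat\theta_{s+lm}$. The first claim follows from convexity of $\phi$. The second follows from concavity and monotonicity of the functions (4), since the weights are $m$-periodic. $\square$

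**Proof of Theorem 1** Let $t$ be regular, and let $V$ be either of the quantities allowed in Lemma 1. We claim that
$$V\ge\sqrt{\sigma e_t}.\tag{12}$$
Otherwise $e_t>0$, and $\lambda:=\sqrt{\sigma/e_t}$ satisfies $\lambda V<\sigma\le\min_iw_i^2$. With $y=\bar x^t$ and $r=\|y-x^t\|$, (A3a) and (9) give
$$e_t+\frac\sigma2r^2\le\frac V{\sqrt{\sigma e_t}}\Big(e_t+\frac\sigma2r^2\Big),$$
a contradiction.

Since $W_{km}^+(\delta)=\sum_{s=1}^{m-1}(w_s+\dots+w_{m-1})\delta_{km+s}$, (12) and the Cauchy–Schwarz inequality imply (8).

For (7), we may take $t=0$ after relabeling the blocks cyclically. Let $k\ge1$ and $n=km+m-2$, and assume $e_n>0$. Put $\theta_s:=\delta_s/\sqrt{e_{s-1}}\in[0,1)$, so that $e_n/e_0=\prod_{s=1}^n(1-\theta_s^2)$. For $s>t$ we have $\delta_s\le\sqrt{e_t}\,\theta_s$. Hence (12) gives $W_t^+(\theta)\ge\sqrt\sigma$ for all regular $t\in[0,km-1]$. Apply Lemma 2 with $\phi(z)=-\log(1-z^2)$. The resulting $\bar\theta$ is feasible in the definition of $\rho(\sigma)$, and
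$$e_n/e_0\le\prod_{i=1}^m(1-\bar\theta_i^2)^k\le\rho(\sigma)^k.\qquad\square$$

**Proof of Theorem 2** Let $k\ge1$ and $n=(k+2)m$, and assume $e_n>0$. Define $\theta_s$ as above, and $\Lambda\ge0$ by $e_n/e_0=\exp(-k\Lambda)$. For regular $t\in[m-1,n-m]$, (12) gives
$$W_t(\theta)\ge(\sigma e_t/e_{t-m+1})^{1/2}.$$
Fix a regular $t\in[m-1,2m-2]$. The ratios $e_{t+lm}/e_{t+lm-m+1}$, $0\le l<k$, belong to disjoint sets of steps, so their product is at least $e_n/e_0$. Lemma 2 and the inequality of arithmetic and geometric means yield $W_t(\bar\theta)\ge\sqrt\sigma\exp(-\Lambda/2)$. By (5),
$$k\Lambda\ge\sum_{s=1}^n\theta_s^2\ge k|\bar\theta|^2\ge k\Gamma\sigma\exp(-\Lambda).$$
Finally, $\exp(2\Lambda)-1=2\exp(\Lambda)\sinh\Lambda\ge2\Lambda\exp(\Lambda)\ge2\Gamma\sigma$. $\square$

## 4 Linear convergence in the quadratic functional growth case

The same rates hold under a growth condition, with a quarter of the modulus.

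- (A3b) There is $\kappa\in(0,2\min_iw_i^2]$ such that every $x\in\mathcal D$ has a nearest point $\bar x\in X$ with $H(x)-H^*\ge\frac\kappa2\|x-\bar x\|^2$.

Again, the upper bound on $\kappa$ can be arranged by enlarging the $L_i$.

**Theorem 3** (Linear convergence under quadratic functional growth) *Theorems 1 and 2 remain true if (A3a) is replaced by (A3b) and $\sigma$ by $\kappa/4$.*

**Proof** It suffices to prove (12) with $\sigma=\kappa/4$. Suppose $V<\frac12\sqrt{\kappa e_t}$. Then $\lambda:=\sqrt{\kappa/e_t}$ satisfies $\lambda V<\kappa/2\le\min_iw_i^2$. Take $y=\bar x^t$, so that $r^2=\|y-x^t\|^2\le2e_t/\kappa$. Now (9) gives $e_t\le2V\sqrt{e_t/\kappa}<e_t$, a contradiction. $\square$

Thus no feasible descent property is needed, whatever the number of blocks. For $m=2$, the factors $1-\kappa\beta_i/(8L_i)$ of [4, Theorem 2] become $1-\kappa\beta_i/(4L_i)$.

## 5 Sublinear convergence in the plain convex case

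Without growth, we assume boundedness.

- (A3c) There is $R>0$ such that every $x^t$ lies within distance $R$ of some point of $X$, and $e_0\le R^2\min_iw_i^2$.

Such an $R$ exists whenever the initial level set is bounded.

**Theorem 4** (Sublinear convergence) *Under (P1)–(P5), (A1), (A2) and (A3c),*
$$e_{km+m-2}\le\frac{2R^2}{\Gamma^+k}\qquad\text{for all }k\ge1.$$

**Proof** For regular $t$ we have $W_t^+(\delta)\ge e_t/(\sqrt2R)$. Otherwise $\lambda=\sqrt2/R$ is admissible in Lemma 1 with $r=R$ and a suitable $y\in X$, and (9) gives $e_t\le\sqrt2R\,W_t^+(\delta)<e_t$.

Let $n=km+m-2$, assume $e_n>0$, and put $\theta_s:=(1/e_s-1/e_{s-1})^{1/2}$. For $s>t$ we have $\theta_s\ge\delta_s/e_t$. Thus $W_t^+(\theta)\ge1/(\sqrt2R)$ for regular $t\in[0,km-1]$. Lemma 2 gives $1/e_n\ge\sum_{s=1}^n\theta_s^2\ge k\Gamma^+/(2R^2)$. $\square$

## 6 Worst-case examples and sharpness of the linear rates

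The *rate* of a run is $\limsup_k(H^k-H^*)^{1/k}$. The *worst-case rate* of a class is the supremum of the rates over all its problems, including the choice of spaces, and over all runs of Algorithm 1. A norm $N$ on $\mathbb R^m$ is *absolute* if it depends only on the absolute values of the entries.

**Theorem 5** (Worst-case rates to first order) *Fix $m\ge2$ and $L_i,\beta_i\in(0,\infty)$. Consider problems satisfying (P1)–(P5) and (A2′). As $\sigma\downarrow0$ or $\kappa\downarrow0$, respectively, the following holds.*

*(a) Under (A1) and (A3a), the worst-case rate is $1-\Gamma\sigma+o(\sigma)$.*

*(b) Under (A1) and (A3b), the worst-case rate is $1-\Gamma\kappa/4+o(\kappa)$.*

*(c) Fix an absolute norm $N$, and let $\|x\|=N(\|x_1\|_1,\dots,\|x_m\|_m)$. Under strong convexity, i.e., $D_f(y,x)\ge\frac\sigma2\|y-x\|^2$ for $x,y\in\mathcal D$, the worst-case rate is $1-\Gamma_N\sigma+o(\sigma)$, where*
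$$\Gamma_N:=\inf\big\{\Gamma(w)\ \big|\ w\in(0,\infty)^m,\ N(w_1/\sqrt{L_1},\dots,w_m/\sqrt{L_m})=1\big\}.$$
*If $N$ is the Euclidean norm and all $L_i=L$, then $\Gamma_N=m^2/(L\lfloor m^2/4\rfloor^2)$.*

*All lower bounds hold already for Hilbert blocks and $g_i\equiv0$, and in (a) for strongly convex $f$.*

For the lower bounds we prescribe iterates, gradients and function values, and then interpolate. Let $\mathcal H$ be a Hilbert space. We write $|\cdot|$ for the Hilbert norms of $\mathcal H$ and $\mathcal H^m$, and $|p|_\infty:=\max_i|p_i|$ on $\mathcal H^m$. The next lemma adapts the construction of [1, 14] by using a different quadratic form at each point.

**Lemma 3** *Let $\varepsilon\in(0,1)$ and $(x^t,p^t,f_t)\in\mathcal H^m\times\mathcal H^m\times\mathbb R$ for $t\ge0$. Suppose that $D_{ts}:=f_t-f_s+\langle p^s,x^s-x^t\rangle$ satisfies*
$$D_{t,t+1}\ge\tfrac{1+\varepsilon}2|p^{t+1}-p^t|_\infty^2,\qquad D_{ts}\ge\tfrac1\varepsilon|p^s-p^t|^2\quad\text{for }s\notin\{t,t+1\}.\tag{13}$$
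*Then there is a convex $f$ satisfying (A2′) with all $L_i=1$, such that $f(x^t)=f_t$ and $\nabla f(x^t)=p^t$ for all $t$. Moreover, $f\ge\varphi$ for every continuous convex $\varphi$ with*
$$\varphi(x^t+z)\le f_t+\langle p^t,z\rangle+\tfrac\varepsilon4|z|^2\quad\text{for all }t\text{ and }z.\tag{14}$$

**Proof** Let $\Pi_t$ be the orthogonal projection onto the span of $p^{t+1}-p^t$. Since $\Pi_t$ has rank at most one,
$$P_t(q):=(1+\varepsilon)|\Pi_tq|_\infty^2+(1+\tfrac1\varepsilon)|q-\Pi_tq|^2$$
is a quadratic form. It satisfies $|q|_\infty^2\le P_t(q)\le\frac2\varepsilon|q|^2$. By (13), $D_{ts}\ge\frac12P_t(p^s-p^t)$ for all $s,t$. Define
$$\psi(p):=\sup_t\big\{\langle p,x^t\rangle-f_t+\tfrac12P_t(p-p^t)\big\},$$
and let $f:=\psi^*$ be its convex conjugate. We have $\psi(p)\ge\langle p,x^s\rangle-f_s$, with equality at $p=p^s$. Hence $f(x^s)=f_s$ and $p^s\in\partial f(x^s)$.

For each $i$, the function $\psi(p)-\frac12|p_i|^2$ is convex and lower semicontinuous. Averaging over $i$ shows that $\psi$ is strongly convex, so $f$ is finite and Fréchet differentiable. Monotonicity of the subdifferential of $\psi(p)-\frac12|p_i|^2$ gives
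$$\langle\nabla f(y)-\nabla f(x),y-x\rangle\ge|\nabla_if(y)-\nabla_if(x)|^2.$$
For $y-x$ in block $i$, this yields (A2′) with $L_i=1$.

Finally, (14) implies $\varphi^*(p)\ge\langle p,x^t\rangle-f_t+\frac1\varepsilon|p-p^t|^2$ for all $t$. Thus $\varphi^*\ge\psi$, and $\varphi=\varphi^{**}\le f$. $\square$

**Proof of Theorem 5** Replacing $\|\cdot\|_i$ by $\sqrt{L_i}\|\cdot\|_i$, and adjusting $\beta_i$ and $N$, we may assume $L_i=1$ in Steps 1–4.

*Step 1: Upper bounds.* For (a) and (b), use Theorems 2 and 3. For (c), fix $k\ge1$ and $n=(k+2)m$, and let $C$ denote constants depending only on $m,k,N$. We claim that, for small $\sigma$,
$$e_0-e_n\ge(1-C\sigma^{1/4})\,k\Gamma_N\sigma e_0.\tag{15}$$
We may assume $e_0>0$ and $e_0-e_n\le k\Gamma_N\sigma e_0$. Let $x^*$ be the minimizer and $r:=\sqrt{2e_0/\sigma}$. Strong convexity and optimality give
$$\|x^0-x^*\|\le r,\qquad\|x^s-x^{s-1}\|^2\le2\delta_s^2/\sigma\le C\sigma r^2\quad(1\le s\le n).$$
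Put $u_i:=\|x_i^0-x_i^*\|_i/r$, so that $N(u)\le1$. Form (4) with $w_i:=u_i+\sigma^{1/4}$, and let $\lambda:=\sqrt{\sigma/e_0}$. For small $\sigma$ and $m-1\le t\le n-m$, we have $\|x_i^t-x_i^*\|_i\le w_ir$ and $\lambda W_t(\delta)\le C\sigma\le\min_iw_i^2$. By Lemma 1,
$$2W_t(\delta)\sqrt{e_0/\sigma}\ge e_t+\tfrac\sigma2\|x^t-x^*\|^2\ge e_0\big(1+N(u)^2-C\sqrt\sigma\big)\ge2e_0N(w)(1-C\sigma^{1/4}).$$
The last step uses $1+N(w)^2\ge2N(w)$. Lemma 2, applied to $\delta$ with $\phi(z)=z^2$ and the weights $w/N(w)$, proves (15).

Restarting at $n,2n,\dots$ bounds the rate by $1-\frac k{k+2}\Gamma_N\sigma+o(\sigma)$, uniformly over the class. Since $k$ is arbitrary, the upper bound in (c) follows.

*Step 2: Data common to both examples.* For (c), fix any $w\in(0,\infty)^m$ with $N(w)=1$. For (a) and (b), take the weights of Sect. 2 and $N(z):=\max_i|z_i|/w_i$. In all cases $N(w)=1$. We use the norm $\|x\|=N(|x_1|,\dots,|x_m|)$ on $\mathcal H^m$, where $\mathcal H$ is separable and infinite dimensional. In cases (a) and (b), this norm satisfies (A1).

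Fix $\varepsilon\in(0,1)$, and choose $\theta\in(0,\infty)^m$ with $W_t:=W_t(\theta)\ge1$ for all $t$ and $|\theta|^2\le\Gamma(w)+\varepsilon$. Below, $\mu>0$ is a small parameter. The positive constants $c,C$ may depend on the data fixed so far, but not on $\mu,s,t$.

Let $J_t:=\{t-m+1,\dots,t\}$ be the set of the latest update times, and put
$$\pi_j(t):=\min\{\theta(j,t],\,\theta(t,j+m]\},\qquad j\in J_t.$$
We use the following facts.

1. We have $\pi_t(t)=0$, $\ \pi_j(t)\ge c$ for $j<t$, and $\sum_{j\in J_t}w_j\pi_j(t)=W_t$.
2. From $t$ to $t+1$, the value of $\pi$ belonging to any block changes by at most $\theta_{t+1}$. For block $[t+1]$, this holds because $\pi_{t-m+1}(t)\le\theta_{t+1}$.
3. If $s\notin\{t,t+1\}$, then $J_s\setminus J_t$ contains an index $j<s$. Take $j=s-1$ if $s>t+1$, and $j=s-m+1$ if $s<t$.

Define $a_t:=\exp(-\alpha t)$ and the prescribed function values $e_t$ by
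$$\exp(-2\alpha m)=1-(1+2\varepsilon)|\theta|^2\mu,\qquad e_t:=\frac{1+2\varepsilon}2\sum_{s>t}\theta_s^2a_s^2.$$
Then $0<\alpha\le C\mu$. Summing the geometric series gives
$$\frac{a_t^2}{2\mu}-Ca_t^2\le e_t\le\frac{a_t^2}{2\mu},\qquad e_{t+m}=\big(1-(1+2\varepsilon)|\theta|^2\mu\big)e_t.\tag{16}$$

In both examples, $x^t$ and $x^{t-1}$ differ only in block $[t]$, $\ p^t_{[t]}=0$, and $(x^t,p^t,e_t)\to0$. Hence any convex $C^1$ interpolant of these data has minimum $0$ at the origin, and $(x^t)$ is a run of Algorithm 1 for it. Our interpolants will be coercive, so that (P5) holds. Also, with $f_t=e_t$,
$$D_{t,t+1}=\tfrac{1+2\varepsilon}2\,\theta_{t+1}^2a_{t+1}^2.\tag{17}$$

*Step 3: Lower bound in (b).* Let $(b_j)_{j\in\mathbb Z}$ be orthonormal in $\mathcal H$. For $j\in J_t$, set
$$x^t_{[j]}:=\frac{1+\varepsilon}{2\mu}a_jw_jb_j,\qquad p^t_{[j]}:=a_t\pi_j(t)b_j.$$
By Fact 2, $|p^{t+1}-p^t|_\infty\le(\theta_{t+1}+C\mu)a_{t+1}$. With (17), this gives the first condition in (13) for small $\mu$.

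For $s\notin\{t,t+1\}$, consider
$$D_{ts}=e_t-e_s+\frac{1+\varepsilon}{2\mu}a_s\sum_{j\in J_s\setminus J_t}a_jw_j\pi_j(s).$$
If $|s-t|\ge m$, the sum is at least $a_sW_s\ge a_s$, so $D_{ts}\ge e_t+\frac\varepsilon{2\mu}a_s^2$. If $|s-t|<m$, Facts 1 and 3 give $D_{ts}\ge(c/\mu-C)a_s^2$. In either case $D_{ts}\ge c\mu^{-1}(a_s^2+a_t^2)$, whereas $|p^s-p^t|^2\le C(a_s^2+a_t^2)$. So Lemma 3 applies for small $\mu$.

Let $\kappa:=4\mu/(1+\varepsilon)^4$. Since $\|x^t\|\le\frac{1+\varepsilon}{2\mu}(1+C\mu)a_t$, we have for small $\mu$
$$\frac\kappa2\|x^t+z\|^2\le\frac{(1+C\mu)a_t^2}{2\mu(1+\varepsilon)}+C\mu|z|^2\le e_t-\frac2\varepsilon|p^t|^2+\frac\varepsilon8|z|^2\le e_t+\langle p^t,z\rangle+\frac\varepsilon4|z|^2.$$
By Lemma 3, $f\ge\frac\kappa2\|\cdot\|^2$. Thus (A3b) holds with $X=\{0\}$. By (16), the rate is at least $1-(1+2\varepsilon)(1+\varepsilon)^4(\Gamma+\varepsilon)\kappa/4$. This holds for all small $\kappa$, and $\varepsilon$ is arbitrary, which proves (b).

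*Step 4: Lower bounds in (a) and (c).* Strong convexity forces short steps, so the iterates now turn slowly. Let $\tau:=\mu^{1/7}$ and $\omega:=\mu\tau$. Choose unit vectors $v_j$, orthogonal to all $b_l$, with
$$\langle v_j,v_l\rangle=\exp(-\omega(j-l)^2).$$
For example, take $\mathcal H=L^2(\mathbb R)\oplus\ell^2(\mathbb Z)$ and normalized translates of a Gaussian. For $j\in J_t$, set
$$x^t_{[j]}:=a_j(\mu^{-1}w_jv_j+\tau^{-3}b_j),\qquad p^t_{[j]}:=a_t\pi_j(t)(v_t+\tau b_j).$$

Let $\Pi$ be the orthogonal projection onto $\{(w_1v,\dots,w_mv)\mid v\in\mathcal H\}$. On this subspace, $\|(w_1v,\dots,w_mv)\|=|v|$. Hence, for a large constant $C_0$,
$$Q(x):=(1+\varepsilon)\|\Pi x\|^2+C_0|x-\Pi x|^2$$
is a bounded quadratic form with $Q\ge\|\cdot\|^2$. Put $\sigma:=\mu(1-\varepsilon)/(1+\varepsilon)^2$. We verify (13) for the modified data
$$\tilde f_t:=e_t-\tfrac\sigma2Q(x^t),\qquad\tilde p^t:=p^t-\tfrac\sigma2\nabla Q(x^t).$$
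They satisfy $|\tilde p^t|\le Ca_t$ and $\tilde D_{ts}=D_{ts}-\frac\sigma2Q(x^t-x^s)$. Note that $|v_j-v_t|\le C\sqrt\omega$ for $|j-t|\le m$, and that $\sqrt\omega/\mu=\tau^{-3}$.

For $s=t+1$, we have $|x^s-x^t|\le C\tau^{-3}a_s$. By (17) and Fact 2,
$$\tilde D_{ts}\ge\big(\tfrac{1+2\varepsilon}2\theta_s^2-C\tau\big)a_s^2,\qquad|\tilde p^s-\tilde p^t|_\infty\le(\theta_s+C\tau)a_s.$$
This gives the first condition in (13) for small $\mu$.

Now let $s\notin\{t,t+1\}$. Put $K:=\langle v_s,v_t\rangle$ and
$$Z:=|a_tv_t-a_sv_s|^2=(a_t-a_s)^2+a_sa_t|v_t-v_s|^2.$$
The point $x^t$ is within distance $C\tau^{-3}a_t$ of $\mu^{-1}a_t(w_1v_t,\dots,w_mv_t)$, and likewise for $x^s$. Young's inequality therefore gives
$$\frac\sigma2Q(x^t-x^s)\le\frac{1-\varepsilon}{2\mu}Z+C\tau(a_s^2+a_t^2).\tag{18}$$
For $j\in J_s$, we have $a_j\langle v_s,v_j\rangle\ge(1-C\mu)a_s$. For $j\in J_t$, the identity $\langle v_s,v_j\rangle=K+\langle v_s-v_t,v_j-v_t\rangle-\frac12|v_j-v_t|^2$ gives
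$$a_j\langle v_s,v_j\rangle\le a_t\big(K+C\mu+C\sqrt\omega\,|v_t-v_s|\big).$$
The vectors $b_j$ contribute $\tau^{-2}a_s\sum_{j\in J_s\setminus J_t}a_j\pi_j(s)$ to $\langle p^s,x^s-x^t\rangle$. By Facts 1 and 3, this is at least $c\tau^{-2}a_s^2$. Furthermore, $C\mu^{-1}\sqrt\omega\,a_sa_t|v_t-v_s|\le\frac\varepsilon{4\mu}Z+C'\tau a_sa_t$ for another constant $C'$. Altogether,
$$\langle p^s,x^s-x^t\rangle\ge\frac{W_s}\mu a_s(a_s-a_tK)-\frac\varepsilon{4\mu}Z+c\tau^{-2}a_s^2-C(a_s^2+a_t^2).\tag{19}$$
Combining (16), (18) and (19) with the identity $\frac12(a_t^2-a_s^2)+a_s(a_s-a_tK)=\frac12Z$, we get
$$\tilde D_{ts}\ge\frac\varepsilon{4\mu}Z+\frac{W_s-1}\mu a_s(a_s-a_tK)+c\tau^{-2}a_s^2-C(a_s^2+a_t^2).$$
The second term is at least $-C\tau^{-1}a_s^2$, because $1\le W_s\le C$ and
$$\frac{a_tK}{a_s}=\exp\big(-\alpha(t-s)-\omega(t-s)^2\big)\le\exp\Big(\frac{\alpha^2}{4\omega}\Big)\le1+\frac{C\mu}\tau.$$
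Since $a_t^2\le2a_s^2+2Z$, we conclude that $\tilde D_{ts}\ge c\tau^{-2}(a_s^2+a_t^2)$ for small $\mu$. This implies the second condition in (13).

Let $\tilde f$ be the interpolant from Lemma 3. Then $f:=\tilde f+\frac\sigma2Q$ interpolates $(x^t,p^t,e_t)$. It is $\sigma$-strongly convex with respect to $\|\cdot\|$, and its block Lipschitz constants are at most $1+C\sigma$. Dividing $f$ by $1+C\sigma$ restores $L_i=1$ and leaves the run and its rate unchanged. The new modulus $\sigma':=\sigma/(1+C\sigma)$ takes all sufficiently small positive values as $\mu$ varies. By (16), the rate is at least
$$1-\frac{(1+2\varepsilon)(1+\varepsilon)^2}{1-\varepsilon}\,(\Gamma(w)+\varepsilon)\,\sigma'-o(\sigma').$$
As $\varepsilon$ is arbitrary, this proves (a). Taking the infimum over $w$ gives the lower bound in (c).

*Step 5: The Euclidean constant.* Let $N=|\cdot|$, $L_i=L$ and $M:=\lfloor m^2/4\rfloor$. The admissible weights satisfy $|w|=\sqrt L$. Equal weights and (6) give $\Gamma_N\le m^2/(LM^2)$.

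Conversely, bound each minimum in (4) by the sum with fewer terms. Then $\sum_{t=1}^mW_t(\theta)$ is bounded by a sum of $\sum_{j=1}^{m-1}\min\{j,m-j\}=M$ expressions of the form $\sum_{t=1}^mw_{t+j}\theta_{t+l}$. Each of them is at most $|w||\theta|$. Thus every $\theta$ that is feasible in (5) satisfies $m\le M\sqrt L\,|\theta|$. Hence $\Gamma_N\ge m^2/(LM^2)$. $\square$

**Remark 2** (*Finite dimension*) Restricting the examples to the block-wise span of the first $n$ iterates gives finite dimensional problems with the same constants and the same first $n$ iterates.

## 7 Discussion and concluding remarks

Three features of the two-block theory in [4] persist for every number of blocks: smoothness enters only through block-wise constants, one of these may be infinite, and no feasible descent property is required. Theorem 1 contains Both's rate for quasi-strongly convex problems as the case $m=2$.

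For finite weights and Lipschitz constants valid on the whole space, the convex program (5) gives the exact first-order cost of using more blocks. With equal weights and even $m$, the worst-case rate under (A1) and quasi-strong convexity is $1-16\sigma\beta/(m^3L)+o(\sigma)$. Under quadratic growth it is $1-4\kappa\beta/(m^3L)+o(\kappa)$. Under strong convexity in the Euclidean product norm it is $1-16\sigma/(m^2L)+o(\sigma)$.

These sharpness statements concern fixed $m$, unrestricted dimension and a vanishing modulus. The exact rate for a fixed modulus is not determined, and no sharpness is claimed for Theorem 4. If smoothness is assumed only on $\mathcal D$, Theorems 1 and 5 place the first-order constant between $\Gamma^+$ and $\Gamma$. For equal weights, these differ by a factor smaller than $4$, by (6); we have not closed this gap. Finally, bounds that use further information, such as a small global Lipschitz constant [8, 12], can be better on the subclasses where that information is available.
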